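\documentclass[reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb, mathrsfs}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\wto}{\rightharpoonup}
\newcommand{\Mto}{\xrightarrow{\ \mathscr M\ }}
\newcommand{\sL}{\mathscr L}
\newcommand{\sM}{\mathscr M}
\newcommand{\sF}{\mathscr F}
\newcommand{\sG}{\mathscr G}
\newcommand{\sE}{\mathscr E}
\newcommand{\sK}{\mathscr K}
\newcommand{\sD}{\mathscr D}
\newcommand{\sA}{\mathscr A}
\newcommand{\cW}{\mathcal W}
\newcommand{\cT}{\mathcal T}
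\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\fq}{\mathfrak q}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title[Evolution quasi-variational inequalities without interior points]{A class of evolution multivalued quasi-variational inequalities without interior points: weak solutions and compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study evolution quasi-variational inequalities involving a linear monotone operator, a pseudomonotone operator, a multivalued feedback and a bifunction. Zeng and R\u adulescu solved such problems for a monotone nonlinearity, under a smallness condition, when all constraint sets contain a fixed ball. This excludes obstacle and gradient constraints. Our first result gives weak solutions for sets which may have empty interior and no common point. It assumes an a priori bound, points of uniformly bounded graph norm in the sets, and continuity and compactness of the data along a convergence adapted to the constraints. The sets must vary either in a Mosco sense combined with Lions' compatibility condition, or up to homotheties, in which case compatibility is not needed. For compatible sets the solution set is weakly compact. The theorem of Zeng and R\u adulescu, with the Mosco condition used in its proof, is a particular case. Our second result is an Aubin--Lions theorem for constraints which act pointwise in time and satisfy a condition on their affine hulls. As applications we solve quasilinear parabolic systems with degenerate bounds, depending compactly on the unknown, on the solution or on its gradient.
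\end{abstract}

\maketitle

\section{Introduction}

The theory of evolution variational inequalities goes back to Lions, Stampacchia and Br\'ezis, see \cite{Brezis,Lions}. In models of superconductors, sandpiles and thick fluids the constraint depends on the unknown, and one obtains a quasi-variational inequality. Several methods are available for such problems.
\begin{itemize}
\item Mignot--Puel \cite{MP} used order methods, which allow rough obstacles but need a comparison principle.
\item Hinterm\"uller--Rautenberg \cite{HR} combined the semigroup approach of Br\'ezis and Lions with stability conditions of Mosco type.
\item Gokieli--Kenmochi--Niezg\'odka \cite{GKN1} proved a compactness theorem for constraints containing a fixed ball of a densely embedded space. In \cite{GKN2} they applied it to semimonotone quasi-variational inequalities whose constraints are limits of sets moving regularly in time. Velocity constraints for the Navier--Stokes system are treated in \cite{GKN3}.
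\item Miranda--Rodrigues--Santos \cite{MRS} and, recently, Rodrigues--Santos \cite{RS} solved problems with a bound on derivatives of the solution. Their threshold is continuous in time and bounded away from zero.
\end{itemize}

Extending a result of Khan, Mig\'orski and Zeng, Zeng--R\u adulescu \cite{ZR} considered the following abstract problem; see also \cite{PYLM} for related hemivariational inequalities.

\begin{problem}\label{strong}
Given $\sE\in X^*$, find $x\in \sM(x)\cap D(\sL)$ and $\xi\in\sG(\gamma x)$ such that
\[
\la \sL x+\sF(x)+\gamma^*\xi-\sE,y-x\ra\ge \Psi(x,x)-\Psi(x,y)\quad\text{for all }y\in\sM(x)\cap D(\sL).
\]
\end{problem}

\noindent Here $X$ and $Y$ are real separable reflexive Banach spaces, $\sL\colon D(\sL)\subset X\to X^*$ and $\gamma\colon X\to Y$ are linear, $\sF\colon X\to X^*$, $\sG\colon Y\to2^{Y^*}$, $\Psi\colon X\times X\to\mathbb R$, and $\sM$ has closed convex values. Their main result \cite[Theorem 2.2]{ZR} gives a nonempty, weakly compact solution set. It requires that $\sF$ be monotone, that $\sG$ be small compared with $\sF$, and that
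\begin{equation}\label{interior}
0\in\operatorname{int}\bigcap_w\sM(w).
\end{equation}
The last condition is severe. In $X=L^p(0,T;V)$, the set $\{y\mid y(t)\in K\text{ a.e.}\}$ has empty interior whenever $K\ne V$.

The purpose of this paper is to remove \eqref{interior}. Without it one cannot expect $x\in D(\sL)$ for general $\sE$, so we use the classical weak formulation.

\begin{problem}\label{weak}
Given $\sE\in X^*$, find $x\in \sM(x)$ and $\xi\in\sG(\gamma x)$ such that
\begin{equation}\label{weakineq}
\la \sL y+\sF(x)+\gamma^*\xi-\sE,y-x\ra\ge \Psi(x,x)-\Psi(x,y)\quad\text{for all }y\in\sM(x)\cap D(\sL).
\end{equation}
\end{problem}

Our first contribution is Theorem \ref{main}. It solves Problem \ref{weak} when $\sF$ is pseudomonotone, an a priori bound holds, and each $\sM(w)$ contains a point of uniformly bounded graph norm. Continuity and compactness are required along a convergence adapted to $\sM$, which takes the place of weak convergence in the graph norm. There are two alternative continuity conditions for $\sM$. One of them only compares nearby sets, and so imposes no regularity in time. When the sets contain uniform balls, we obtain solutions of Problem \ref{strong} and a strict extension of \cite[Theorem 2.2]{ZR}; see Theorem \ref{thm:interior} and Remark \ref{rem:ZR}.

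Our second contribution is Theorem \ref{AL}. For $\sL=d/dt$ and pointwise constraints satisfying a condition on their affine hulls, it shows that the adapted convergence implies strong convergence in $L^1(0,T;H)$, where $H$ is the pivot space. In contrast with \cite{GKN1,GKN2}, the sets may lie in proper subspaces which move with time and with the unknown. In contrast with \cite{MRS,RS}, a gradient threshold may contain a fixed factor which is merely measurable and vanishes on an arbitrary measurable set. We treat zero initial data and periodic conditions, and we do not address the convective term of \cite{GKN3,RS}.

We now collect the tools used below. The symbols $\to$ and $\wto$ denote strong and weak convergence, $B_R$ and $B_R^*$ are the closed balls of radius $R$ about $0$ in $X$ and $X^*$, and $N_C$ is the normal cone of $C$. A map is bounded if it is bounded on bounded sets. We fix an equivalent norm for which $X$ and $X^*$ are locally uniformly convex, and denote its duality map by $\cJ$.

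\begin{proposition}[see {\cite{Rock} and \cite[Chapter 32]{Zeidler}}]\label{facts}\
\begin{itemize}
\item[(i)] $\cJ$ is single-valued, continuous and strictly monotone. If $u_n\wto u$ and $\limsup\la\cJ u_n,u_n-u\ra\le0$, then $u_n\to u$. If $\|x\|=R$, then $N_{B_R}(x)=\{\lambda\cJ x\mid\lambda\ge0\}$.
\item[(ii)] If $A$ is maximal monotone, $k>0$, $v\in X$ and $g\in X^*$, then $g\in Ay+k\cJ(y-v)$ has exactly one solution $y$.
\item[(iii)] If $A_1,A_2$ are maximal monotone and $D(A_1)\cap\operatorname{int}D(A_2)\neq\emptyset$, then $A_1+A_2$ is maximal monotone.
\end{itemize}
\end{proposition}

Let $Z=X\times X^*$ with $\|(x,g)\|^2=\|x\|^2+\|g\|^2$. We identify $Z$ isometrically with its dual through $[(x,g),(y,f)]=\la g,y\ra+\la f,x\ra$, and take convex conjugates with respect to this pairing. Put $\pi(x,g)=\la g,x\ra$.

\begin{proposition}[Burachik--Svaiter \cite{BS}]\label{BS}
If $\Phi\colon Z\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, $\Phi\ge\pi$ and $\Phi^*\ge\pi$, then $\{\Phi=\pi\}$ is the graph of a maximal monotone operator.
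\end{proposition}

\begin{theorem}[Kakutani--Fan--Glicksberg]\label{KFG}
A multivalued self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point, provided that it has nonempty convex values and closed graph.
\end{theorem}

Section \ref{S2} contains the abstract theorem and its consequences for Problem \ref{strong}. Section \ref{S3} deals with parabolic problems, and Section \ref{S4} contains concluding comments.

\section{Existence and compactness of weak solutions}\label{S2}

We write $\cW$ for $D(\sL)$ with the norm $\|x\|_\cW=\|x\|+\|\sL x\|$, and begin with two structural hypotheses.

\begin{itemize}
\item[H($\sL$):] $\sL$ is linear and monotone.
\item[H($\sM$):] $\sK\subset X$ is nonempty, closed and convex, and $\sM\colon\sK\to2^\sK$ has closed convex values. There is $\rho\ge0$ such that, for every $w\in\sK$, the set $\sM(w)\cap\cW$ is dense in $\sM(w)$ and contains a point $z_w$ with $\|z_w\|_\cW\le\rho$.
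\end{itemize}

\begin{definition}
For $r>0$, let $\cR_r$ be the set of those $x\in B_r$ for which there is $w\in\sK\cap B_r$ with $x\in\sM(w)$ and
\begin{equation}\label{Rr}
\la\sL y,x-y\ra\le r\|x-y\|\quad\text{for all }y\in\sM(w)\cap\cW .
\end{equation}
Let $\cW_r$ be the closed convex hull of $\cR_r$ in $X$. We write $x_n\Mto x$ if $x_n\wto x$ in $X$ and $\{x_n\}\subset\cW_r$ for some $r$.
\end{definition}

Inequality \eqref{Rr} is the weak form of the bound $\|\sL x\|\le r$ under the constraint. The next notion is modelled on the compatibility condition of \cite[Chapter 2, Section 9]{Lions}.

\begin{definition}
Let $C\subset X$ be closed and convex. A set $\cU\subset C\cap\cW$ \emph{regularizes} $C$ if for every $x\in C$ there are $y^j\in\cU$ with
\begin{equation}\label{regul}
y^j\to x\ \text{ in }X,\qquad\limsup_{j\to\infty}\la\sL y^j,y^j-x\ra\le0 .
\end{equation}
The set $C$ is \emph{compatible} if $C\cap\cW$ regularizes it.
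\end{definition}

The remaining hypotheses are the following.

\begin{itemize}
\item[H($\sM$)$_c$:] For each sequence $w_n\Mto w$, at least one of the following holds.
\begin{itemize}
\item[(a)] If $x_n\in\sM(w_n)$ and $x_n\Mto x$, then $x\in\sM(w)$. Moreover, $\sM(w)$ is regularized by the set of those $y\in\sM(w)\cap\cW$ which are strong limits in $\cW$ of points $y_n\in\sM(w_n)\cap\cW$.
\item[(b)] There are $\theta_n\in(0,1]$ with $\theta_n\to1$ and bounded sequences $\{a_n\},\{b_n\}$ in $\cW$ such that
\[
\theta_n\sM(w)+(1-\theta_n)a_n\subset\sM(w_n),\qquad \theta_n\sM(w_n)+(1-\theta_n)b_n\subset\sM(w).
\]
\end{itemize}
\item[H($\sF$):] $\sF$ is bounded. If $x_n\Mto x$ and $\limsup\la\sF(x_n),x_n-x\ra\le0$, then $\sF(x_n)\wto\sF(x)$ and $\la\sF(x_n),x_n-x\ra\to0$.
\item[H($\sG$):] $\sG$ is bounded, has nonempty convex values, and its graph is sequentially strongly-weakly closed.
\item[H($\gamma$):] $\gamma$ is linear and continuous, and $x_n\Mto x$ implies $\gamma x_n\to\gamma x$.
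\item[H($\Psi$):] Each $\Psi(x,\cdot)$ is convex, and $(x,y)\mapsto\Psi(x,y)-\Psi(x,0)$ is bounded. If $x_n\Mto x$ and $y\in\sK\cap\cW$, then
\begin{equation}\label{Psi}
\limsup_{n\to\infty}\big(\Psi(x_n,y)-\Psi(x_n,x_n)\big)\le\Psi(x,y)-\Psi(x,x).
\end{equation}
\item[H($0$):] There is $R>\rho$ such that, for all $\lambda\ge0$, every solution of Problem \ref{weak} with $\sF+\lambda\cJ$ in place of $\sF$ satisfies $\|x\|<R$.
\end{itemize}

\begin{remark}\label{rem:hyp}
(i) Take $y=z_x$ in \eqref{weakineq}, and note that $\la\cJ x,x-z_x\ra\ge0$ when $\|x\|\ge\rho$. This shows that H($0$) holds if, for some $R>\rho$,
\begin{equation}\label{coercive}
\la\sL z_x+\sF(x)+\gamma^*\xi-\sE,x-z_x\ra+\Psi(x,x)-\Psi(x,z_x)>0
\end{equation}
whenever $x\in\sM(x)$, $\|x\|\ge R$ and $\xi\in\sG(\gamma x)$. This condition is one-sided, and it is void if $\{x\mid x\in\sM(x)\}$ is bounded.

(ii) Alternative (b) holds for every constant map. It also holds for $\sM(w)=m(w)+C$ with $0\in C$, if $m(w_n)\to m(w)$ in $\cW$: take $1-\theta_n=\min\{\frac12,\frac1n+\|m(w_n)-m(w)\|_\cW\}$. Affine comparisons of this kind are used in \cite{GKN2,MRS}, there together with regularity in time.
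\end{remark}

Here is our main theorem.

\begin{theorem}\label{main}
Assume H($\sL$), H($\sM$), H($\sM$)$_c$, H($\sF$), H($\sG$), H($\gamma$), H($\Psi$) and H($0$). Then Problem \ref{weak} has a solution.

If, in addition, every $\sM(w)$ is compatible, then the solution set lies in some $\cW_r$ and is weakly compact in $X$. In this case it is compact in $X$ provided that
\begin{equation}\label{Splus}
x_n\Mto x\ \text{ and }\ \limsup_{n\to\infty}\la\sF(x_n),x_n-x\ra\le0\quad\text{imply}\quad x_n\to x\text{ in }X.
\end{equation}
\end{theorem}

For a set which is not compatible, the weak formulation need not define a monotone operator. We therefore select a maximal monotone part of it by a formula, and show that the selection is stable when the set moves.

Let $C$ be closed and convex with $C\cap\cW\neq\emptyset$, and let $s_C$ be its support function. The function $\fq(y)=\la\sL y,y\ra$ is convex on $\cW$. Define the proper convex function
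\[
P_C(y,f)=\fq(y)+s_C(f-\sL y)\ \text{ if }y\in C\cap\cW,\qquad P_C(y,f)=+\infty\ \text{ otherwise},
\]
and put $\Gamma_C=P_C^*$. Writing $f=\sL y+\nu$ and maximizing over $\nu$, we find that $\Gamma_C(x,g)=+\infty$ for $x\notin C$, and
\begin{equation}\label{Gamma}
\Gamma_C(x,g)=\sup_{y\in C\cap\cW}\big(\la g,y\ra+\la\sL y,x\ra-\fq(y)\big)\quad\text{for }x\in C .
\end{equation}
This is a function of Fitzpatrick type \cite{Fitz}. We use the kernel average of Bauschke--Wang \cite{BW},
\[
\Phi_C(\zeta)=\inf_{\upsilon\in Z}\Big\{\tfrac12\Gamma_C(\zeta+\upsilon)+\tfrac12\Gamma_C^*(\zeta-\upsilon)+\tfrac12\|\upsilon\|^2\Big\},
\]
and let $\cT_C$ be the operator with graph $\{\Phi_C=\pi\}$. The identity $\Phi_C^*=\Phi_C$ below is theirs, and the midpoint argument in (iii) is the classical uniqueness proof for weak solutions \cite{Lions}.

\begin{lemma}\label{L1}
The operator $\cT_C$ is maximal monotone and has the following properties.
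\begin{itemize}
\item[(i)] $\sL y\in\cT_Cy$ for $y\in C\cap\cW$. If $g\in\cT_Cx$, then $x\in C$ and
\begin{equation}\label{VI}
\la\sL y-g,y-x\ra\ge0
\end{equation}
for all $y\in C\cap\cW$.
\item[(ii)] If $g\in\cT_Cx$ and $(y,f)\in Z$, then $\la g-f,x-y\ra\ge\pi(y,f)-\Phi_C(y,f)$.
\item[(iii)] If $\cU$ regularizes $C$, $x\in C$, and \eqref{VI} holds for all $y\in\cU$, then $g\in\cT_Cx$.
\item[(iv)] Let $C$ be compatible, $x\in C$, and let $\psi\colon X\to\mathbb R$ be convex and continuous. If $\la\sL y-g,y-x\ra\ge\psi(x)-\psi(y)$ for all $y\in C\cap\cW$, then $g\in\cT_Cx+\partial\psi(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
We drop the index $C$. For $x,y\in C\cap\cW$ we have $\la\sL y,x-y\ra\le\la\sL x,x-y\ra$, so \eqref{Gamma} gives $\Gamma\le P$. Hence $\Gamma\le P^{**}=\Gamma^*\le P$, and these functions are proper. The convexity of $\Gamma$ and the choice $\upsilon=0$ then give
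\begin{equation}\label{order}
\Gamma\le\Phi\le P .
\end{equation}
Since $\frac12\|\cdot\|^2$ is continuous and equal to its conjugate, Fenchel--Rockafellar duality yields
\begin{align*}
\Phi^*(\zeta)&=\sup_{\zeta_1,\zeta_2}\Big\{\tfrac12\big([\zeta,\zeta_1]-\Gamma(\zeta_1)\big)+\tfrac12\big([\zeta,\zeta_2]-\Gamma^*(\zeta_2)\big)-\tfrac12\big\|\tfrac{\zeta_1-\zeta_2}2\big\|^2\Big\}\\
&=\min_{\upsilon}\Big\{\tfrac12\Gamma^*(\zeta-\upsilon)+\tfrac12\Gamma(\zeta+\upsilon)+\tfrac12\|\upsilon\|^2\Big\}=\Phi(\zeta).
\end{align*}
In particular the infimum defining $\Phi$ is attained, and $\Phi(\zeta)+\Phi(\zeta')\ge[\zeta,\zeta']$ for all $\zeta,\zeta'$. Taking $\zeta'=\zeta$ gives $\Phi\ge\pi$, so $\cT$ is maximal monotone by Proposition \ref{BS}. Taking $\zeta=(x,g)$ and $\zeta'=(y,f)$ gives (ii). Assertion (i) follows from \eqref{order}, because $P(y,\sL y)=\pi(y,\sL y)$, and because $\Gamma(x,g)\le\pi(x,g)$ means that $x\in C$ and \eqref{VI} holds on $C\cap\cW$.

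(iii) Let $\bar g\in\cT\bar x$ and $m=(x+\bar x)/2$. Adding \eqref{VI} for the two pairs, we get
\[
2\la\sL y,y-m\ra\ge\la g,y-x\ra+\la\bar g,y-\bar x\ra\quad\text{for all }y\in\cU .
\]
Letting $y\to m$ as in \eqref{regul} gives $\la g-\bar g,x-\bar x\ra\ge0$. By maximality, $g\in\cT x$.

(iv) The function $\chi(y)=\la g-\sL y,y-x\ra$ is concave on $C\cap\cW$ and lies below $\psi-\psi(x)$. By the Hahn--Banach theorem there is a continuous affine function $\alpha$ with $\chi\le\alpha$ on $C\cap\cW$ and $\alpha\le\psi-\psi(x)$ on $X$. Thus $\alpha(x)\le0$, while \eqref{regul} gives $\alpha(x)\ge0$. Hence $\alpha=\la\eta,\cdot-x\ra$ with $\eta\in\partial\psi(x)$, and (iii) shows that $g-\eta\in\cT x$.
\end{proof}

From now on $\cT_w=\cT_{\sM(w)}$.

\begin{lemma}\label{L2}
Assume H($\sL$), H($\sM$) and H($\sM$)$_c$. Let $w_n\Mto w$, $x_n\Mto x$, $h_n\in\cT_{w_n}x_n$ and $h_n\wto h$. Then
\[
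\sigma:=\liminf_{n\to\infty}\la h_n,x_n-x\ra\ge0,
\]
and $\sigma=0$ implies $h\in\cT_wx$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $\sigma$ is a limit. We suppose that $\sigma\le0$ and prove that $\sigma=0$ and $h\in\cT_wx$. Put $C=\sM(w)$ and $C_n=\sM(w_n)$.

\emph{Case} (a). Here $x\in C$. Let $\cU$ be the regularizing set in (a), let $y\in\cU$, and let $y_n\in C_n\cap\cW$ converge to $y$ in $\cW$. Then
\[
0\le\la\sL y_n-h_n,y_n-x_n\ra\to\la\sL y-h,y-x\ra+\sigma .
\]
Letting $y\to x$ as in \eqref{regul} gives $\sigma=0$, and Lemma \ref{L1}(iii) applies.

\emph{Case} (b). Say that a function $\Lambda$ on $Z$ is \emph{recovered} by functions $\Lambda_n$ if every $\zeta$ with $\Lambda(\zeta)<\infty$ is the strong limit of points $\zeta_n$ with $\limsup\Lambda_n(\zeta_n)\le\Lambda(\zeta)$.

First, $P_C$ is recovered by $P_{C_n}$. Indeed, let $P_C(y,f)<\infty$ and put
\[
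\nu=f-\sL y,\qquad y_n=\theta_ny+(1-\theta_n)a_n,\qquad f_n=\sL y_n+\theta_n\nu .
\]
Then $y_n\in C_n\cap\cW$, $y_n\to y$ in $\cW$ and $f_n\to f$. The second inclusion in (b) gives $s_{C_n}(\theta_n\nu)\le s_C(\nu)-(1-\theta_n)\la\nu,b_n\ra$, which proves the claim. Since $\Gamma_C^*$ is the lower semicontinuous hull of $P_C$ and $\Gamma_{C_n}^*\le P_{C_n}$, a diagonal argument shows that $\Gamma_C^*$ is recovered by $\Gamma_{C_n}^*$.

Second, $\Gamma_C$ is recovered by $\Gamma_{C_n}$. Let $\Gamma_C(v,g)<\infty$ and put
\[
(v_n,g_n)=\theta_n(v,g)+(1-\theta_n)(a_n,\sL a_n),\qquad e(u)=\la g,u\ra+\la\sL u,v\ra-\fq(u).
\]
Then $v_n\in C_n$ and $(v_n,g_n)\to(v,g)$. For $u\in C_n\cap\cW$, the concavity of $e$ and the monotonicity of $\sL$ give
\begin{align*}
\la g_n,u\ra+\la\sL u,v_n\ra-\fq(u)
&=\theta_ne(u)+(1-\theta_n)\big(\la\sL a_n,u\ra+\la\sL u,a_n\ra-\fq(u)\big)\\
&\le e\big(\theta_nu+(1-\theta_n)b_n\big)+(1-\theta_n)\big(\fq(a_n)-e(b_n)\big).
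\end{align*}
The point $\theta_nu+(1-\theta_n)b_n$ lies in $C\cap\cW$, and the last term is independent of $u$ and tends to zero. Hence $\limsup\Gamma_{C_n}(v_n,g_n)\le\Gamma_C(v,g)$.

Apply these two facts at $\zeta-\upsilon$ and $\zeta+\upsilon$, where $\upsilon$ is optimal for $\Phi_C(\zeta)$, and take the midpoints of the two sequences. It follows that $\Phi_C$ is recovered by $\Phi_{C_n}$.

Now let $f\in\cT_wy$, and let $(y_n,f_n)$ be a recovery sequence for $\Phi_C$ at $(y,f)$. Lemma \ref{L1}(ii) gives $\liminf\la h_n-f_n,x_n-y_n\ra\ge0$, that is,
\[
\la h-f,x-y\ra\ge-\sigma\ge0 .
\]
By maximality $h\in\cT_wx$, and the choice $(y,f)=(x,h)$ gives $\sigma=0$.
\end{proof}

We next gather the other terms into one operator. Let $\sK_0$ be the closure of $\sK\cap\cW$ in $X$. It contains all the sets $\sM(w)$ and $\cW_r$. By H($\Psi$), the convex functions $\Psi(x,\cdot)$, $x\in B_R$, are equi-Lipschitz on each bounded set. Thus, for sequences in $B_R$, \eqref{Psi} extends to all $y\in\sK_0$. Let $\ell$ be a common Lipschitz constant on $B_{R+1}$. For $x\in\sK_0\cap B_R$ put
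\begin{gather*}
\Delta(x)=\{\eta\in B_\ell^*\mid\la\eta,y-x\ra\le\Psi(x,y)-\Psi(x,x)\text{ for all }y\in\sK_0\},\\
\sA(x)=\sF(x)+\gamma^*\sG(\gamma x)+\Delta(x)-\sE .
\end{gather*}
The set $\Delta(x)$ contains the subdifferential of $\Psi(x,\cdot)$ at $x$. So the values of $\sA$ are nonempty and convex, and they lie in a fixed ball $B_\beta^*$.

\begin{lemma}\label{L3}
Under the assumptions of Theorem \ref{main}, let $x_n\Mto x$ with $x_n\in B_R$, let $g_n\in\sA(x_n)$, $g_n\wto g$, and suppose that $\limsup\la g_n,x_n-x\ra\le0$. Then $g\in\sA(x)$, $\la g_n,x_n-x\ra\to0$ and $\la\sF(x_n),x_n-x\ra\to0$.
\end{lemma}

\begin{proof}
Write $g_n=\sF(x_n)+\gamma^*\xi_n+\eta_n-\sE$. It suffices to argue along subsequences with $\xi_n\wto\xi$ and $\eta_n\wto\eta$. By H($\gamma$) and H($\sG$), we have $\xi\in\sG(\gamma x)$ and $\la\gamma^*\xi_n,x_n-x\ra\to0$. By \eqref{Psi} with $y=x$,
\[
\liminf\la\eta_n,x_n-x\ra\ge\liminf\big(\Psi(x_n,x_n)-\Psi(x_n,x)\big)\ge0 .
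\]
Hence H($\sF$) applies. We obtain $\sF(x_n)\wto\sF(x)$ and $\la\sF(x_n),x_n-x\ra\to0$, and then $\la\eta_n,x_n-x\ra\to0$. For $y\in\sK_0$, \eqref{Psi} now gives
\[
\la\eta,y-x\ra=\lim\la\eta_n,y-x_n\ra\le\Psi(x,y)-\Psi(x,x).
\]
Thus $\eta\in\Delta(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We proceed in five steps.

\smallskip\noindent
{\bf Step 1.} {\it A truncated resolvent takes its values in a fixed set $\cW_r$.}

Let $w\in\sK\cap B_R$. Since $z_w\in D(\cT_w)\cap\operatorname{int}B_R$, the operator $\cT_w+N_{B_R}$ is maximal monotone. For $(v,g)\in B_R\times B_\beta^*$, let $y=y(w;v,g)$ be the unique point such that
\[
f=f(w;v,g):=-g-\cJ(y-v)\in\cT_wy+N_{B_R}(y).
\]
Write $f=h+\nu$ accordingly. We have $\|f\|\le\beta+2R$, and \eqref{VI} tested with $z_w$ gives
\[
(R-\rho)\|\nu\|\le\la\nu,y-z_w\ra\le\la f-\sL z_w,y-z_w\ra\le2R(\beta+2R+\rho).
\]
Hence $\|h\|\le r$ for some $r\ge\max\{R,\beta\}$ independent of $w,v,g$. By \eqref{VI}, $y\in\cR_r$. So $y$ belongs to
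\[
\sD:=\cW_r\cap B_R\subset\sK_0\cap B_R .
\]
The set $\sK\cap B_R$ contains the points $z_w$, so $\sD$ is nonempty. It is convex, and it is compact and metrizable in the weak topology. Every weakly convergent sequence in $\sD$ converges in the sense of $\Mto$.

\smallskip\noindent
{\bf Step 2.} {\it If $w_n\wto w$ in $\sD$ and $(v_n,g_n)\to(v,g)$ in $B_R\times B_\beta^*$, then $y(w_n;v_n,g_n)\to y(w;v,g)$ and $f(w_n;v_n,g_n)\to f(w;v,g)$ strongly.}

Let $y_n,h_n,\nu_n$ be as in Step 1. Along a subsequence they converge weakly to some $\bar y,h,\nu$. Test the identity $h_n+\nu_n+\cJ(y_n-v_n)+g_n=0$ with $y_n-\bar y$. Since $\la\nu_n,y_n-\bar y\ra\ge0$, Lemma \ref{L2} gives
\[
\limsup\la\cJ(y_n-v_n),(y_n-v_n)-(\bar y-v)\ra\le0 .
\]
Thus $y_n\to\bar y$. Then $h\in\cT_w\bar y$ by Lemma \ref{L2}, and $\nu\in N_{B_R}(\bar y)$. By uniqueness, $\bar y=y(w;v,g)$, and the whole sequence converges. The claim for $f$ follows from the continuity of $\cJ$.

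\smallskip\noindent
{\bf Step 3.} {\it Finitely many test inequalities can be satisfied simultaneously.}

We adapt the argument of Debrunner--Flor \cite{DF} to test points which move with the unknown. Let $\{(v^i,g^i)\}_{i\ge1}$ be norm dense in $B_R\times B_\beta^*$, and put $y_i(w)=y(w;v^i,g^i)$ and $f_i(w)=f(w;v^i,g^i)$. Fix $k$. By Step 2 and Mazur's theorem, the closed convex hull $\sD_k\subset\sD$ of $\bigcup_{i\le k}y_i(\sD)$ is norm compact.

Let $\Sigma_k$ be the standard simplex in $\mathbb R^k$, and give $B_\beta^*$ the weak topology. On $\sD_k\times\Sigma_k\times B_\beta^*$ consider the map
\[
(x,\mu,g)\mapsto\Big\{\sum_{i\le k}\mu_iy_i(x)\Big\}\times\operatorname*{argmax}_{\mu'\in\Sigma_k}\sum_{i\le k}\mu_i'\la f_i(x)+g,x-y_i(x)\ra\times\sA(x).
\]
It has nonempty convex values, and its graph is closed by Step 2 and Lemma \ref{L3}. Theorem \ref{KFG} gives a fixed point $(x_k,\mu,g_k)$. With $y_i,f_i$ evaluated at $x_k$, we have $x_k=\sum_j\mu_jy_j$, and therefore
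\begin{equation}\label{finite}
\begin{split}
\max_{i\le k}\la f_i+g_k,x_k-y_i\ra&=\sum_{i,j}\mu_i\mu_j\la f_i+g_k,y_j-y_i\ra\\
&=-\frac12\sum_{i,j}\mu_i\mu_j\la f_i-f_j,y_i-y_j\ra\le0 .
\end{split}
\end{equation}
The last inequality holds because all pairs $(y_i,f_i)$ lie in the graph of $\cT_{x_k}+N_{B_R}$.

\smallskip\noindent
{\bf Step 4.} {\it Problem \ref{weak} has a solution.}

Along a subsequence, $x_k\wto x\in\sD$ and $g_k\wto g\in B_\beta^*$. By \eqref{finite} and Step 2,
\[
\limsup_{k\to\infty}\la g_k,x_k-x\ra\le\la f_i(x)+g,y_i(x)-x\ra\quad\text{for every }i .
\]
Let $(v^i,g^i)$ tend to $(x,g)$, and use Step 2 with $w_n=x$. Writing $y=y(x;x,g)$, we obtain
\[
\limsup_{k\to\infty}\la g_k,x_k-x\ra\le-\la\cJ(y-x),y-x\ra=-\|y-x\|^2 .
\]
By Lemma \ref{L3}, $g\in\sA(x)$ and the left-hand side is zero. So $y=x$, which means that
\[
0\in\cT_xx+\lambda\cJ x+\sA(x)
\]
for some $\lambda\ge0$, with $\lambda=0$ if $\|x\|<R$. By Lemma \ref{L1}(i) and the definition of $\Delta(x)$, the point $x$ solves Problem \ref{weak} with $\sF+\lambda\cJ$ in place of $\sF$. Hypothesis H($0$) gives $\|x\|<R$, and hence $\lambda=0$.

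\smallskip\noindent
{\bf Step 5.} {\it The compactness assertions hold.}

Let all $\sM(w)$ be compatible. By H($0$) and Lemma \ref{L1}(iv), the solutions are exactly the points $x\in\sK_0\cap B_R$ with $0\in\cT_xx+\sA(x)$. They lie in $\sD$, since $r\ge\max\{R,\beta\}$.

Let $x_n$ be solutions, with $g_n\in\sA(x_n)$ and $-g_n\in\cT_{x_n}x_n$. Along a subsequence, $x_n\Mto x$ and $g_n\wto g$. Lemma \ref{L2} gives $\limsup\la g_n,x_n-x\ra\le0$. Lemma \ref{L3} then gives $g\in\sA(x)$ and $\la g_n,x_n-x\ra\to0$. A second use of Lemma \ref{L2} shows that $-g\in\cT_xx$, so $x$ is a solution. Since also $\la\sF(x_n),x_n-x\ra\to0$, condition \eqref{Splus} makes the convergence strong.
\end{proof}

We close the section with the particular case of sets containing balls. No reference to $\Mto$ remains in the statement.

\begin{theorem}\label{thm:interior}
Let $\sL$ be linear, densely defined and maximal monotone. Let $\sK$ be nonempty, closed and convex, and let $\sM\colon\sK\to2^\sK$ have closed convex values. Suppose that there are $d>0$ and $\rho\ge0$ such that every $\sM(w)$ contains a ball $z_w+B_d$ with $\|z_w\|_\cW\le\rho$. Suppose also that, whenever $w_n\in\sK$ and $w_n\wto w$ in $\cW$,
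\begin{itemize}
\item[(M1)] $x_n\in\sM(w_n)$ and $x_n\wto x$ in $\cW$ imply $x\in\sM(w)$;
\item[(M2)] $\operatorname{dist}_X(y,\sM(w_n))\to0$ for every $y\in\sM(w)\cap\cW$.
\end{itemize}
Assume H($\sG$). Assume H($\sF$), H($\gamma$) and H($\Psi$) with $\Mto$ replaced by weak convergence in $\cW$ of sequences in $\sK$, and H($0$) with Problem \ref{weak} replaced by Problem \ref{strong}.

Then the solution set of Problem \ref{strong} is nonempty and weakly compact in $\cW$. It is compact in $X$ if \eqref{Splus} holds for weak convergence in $\cW$.
\end{theorem}

\begin{proof}
Let $C=\sM(w)$ and $z=z_w$. Since $z\in\operatorname{int}C$, the set $C\cap\cW$ is dense in $C$, and $\sL+N_C$ is maximal monotone.

\emph{The set $C$ is compatible.} For $x\in C$, solve $\sL y^j+\nu^j+j\cJ(y^j-x)=0$ with $\nu^j\in N_C(y^j)$. Testing with $y^j-x$ gives $\la\sL y^j,y^j-x\ra\le0$. For $u\in C\cap\cW$ we have $j\la\cJ(y^j-x),y^j-u\ra\le\la\sL u,u-y^j\ra$, whence $\limsup\|y^j-x\|\le\|u-x\|$. By density, $y^j\to x$.

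\emph{Each $\cW_r$ is bounded in $\cW$.} Let $x\in C\cap B_r$ satisfy \eqref{Rr}. By Proposition \ref{facts} there are $y\in C\cap\cW$, $\nu\in N_C(y)$ and a subgradient $\eta$ of $r\|\cdot-x\|$ at $y$ such that $\sL y+\nu+\eta+\cJ(y-x)=0$. Testing with $y-x$ and using \eqref{Rr} gives $y=x$. Thus $x\in\cW$, $\sL x=-\nu-\eta$ with $\|\eta\|\le r$, and
\[
d\|\nu\|\le\la\nu,x-z\ra\le-\la\sL z+\eta,x-z\ra\le(\rho+r)^2 .
\]
So $\cR_r$ is bounded in $\cW$. The graph of $\sL$ is weakly closed, so closed balls of $\cW$ are closed in $X$, and the claim follows. Consequently $x_n\Mto x$ implies $x_n\wto x$ in $\cW$.

\emph{The two problems are equivalent}, also with $\sF+\lambda\cJ$ in place of $\sF$. A solution of Problem \ref{strong} solves Problem \ref{weak} by monotonicity. Conversely, a solution $x$ of Problem \ref{weak} lies in some $\cR_r$ by Lemma \ref{L1}(iv) and (i), hence in $\cW$. Replace $y$ in \eqref{weakineq} by $x+t(y-x)$, use the convexity of $\Psi(x,\cdot)$, divide by $t$ and let $t\downarrow0$.

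\emph{Alternative} (a) \emph{holds.} Let $w_n\Mto w$ and $y\in\sM(w)\cap\cW$. Choose $u_n\in\sM(w_n)$ with $u_n\to y$ in $X$, and put $\theta_n=d/(d+\|y-u_n\|)$. Then $\theta_n(y-u_n)\in(1-\theta_n)B_d$, so
\[
y_n:=\theta_ny+(1-\theta_n)z_{w_n}\in\theta_nu_n+(1-\theta_n)(z_{w_n}+B_d)\subset\sM(w_n).
\]
Moreover $y_n\to y$ in $\cW$. Together with (M1) and compatibility, this gives (a). Theorem \ref{main} now applies.
\end{proof}

\begin{remark}\label{rem:ZR}
Theorem \ref{thm:interior} with $z_w=0$ contains \cite[Theorem 2.2]{ZR}. Indeed, a bounded monotone hemicontinuous operator satisfies H($\sF$), and the conditions imposed there on $\Psi$ imply ours. The growth and smallness conditions of \cite{ZR} bound the left-hand side of \eqref{coercive} from below by $(c_\sF-c_\sG\|\gamma\|^p)\|x\|^p-o(\|x\|^p)$, in their notation and norm, with a positive leading coefficient.

Condition (M2) is used in the proof in \cite{ZR} under the name H($\sM$)(ii), but is absent from the list of hypotheses of that theorem. It cannot be omitted. Take $X=\sK=\mathbb R$, $\sL=0$, $\sG=\{0\}$, $\Psi=0$, $\sF(x)=x$ and $\sE=3$. Let $\sM(w)=[-1,2]$ for $w\le3/2$, and $\sM(w)=[-1,1]$ otherwise. A solution $x$ would be the right endpoint of $\sM(x)$, which is impossible.
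\end{remark}

\section{Parabolic problems with pointwise constraints}\label{S3}

In this section we study the sets $\cW_r$ for the time derivative. Let $V$ be a separable reflexive Banach space, densely and compactly embedded in a Hilbert space $H$ with inner product $(\cdot,\cdot)$ and norm $|\cdot|_H$. Fix $1<p<\infty$ and $\kappa\in\{0,1\}$, and put
\[
X=L^p(0,T;V),\qquad\cW=\{x\in X\mid x'\in X^*,\ x(0)=\kappa x(T)\},\qquad\sL x=x' .
\]
The operator $\sL$ is maximal monotone \cite[Proposition 32.10]{Zeidler}. The space $\cW$ embeds continuously into $C([0,T];H)$ and, by the Aubin--Lions lemma, compactly into $L^s(0,T;H)$ for every finite $s$.

\begin{itemize}
\item[H($\sM$)$_s$:]
\begin{itemize}
\item[(i)] If $y_1,y_2\in\sM(w)$ and $\phi\colon(0,T)\to[0,1]$ is measurable, then $\phi y_1+(1-\phi)y_2\in\sM(w)$.
\item[(ii)] Every bounded sequence in $\sK$ has a subsequence $\{w_n\}$ with the following property. Let $\mathcal V$ be the set of weak limits in $\cW$ of sequences $y_n\in\sM(w_n)\cap\cW$. Then all weak cluster points in $X$ of bounded sequences $x_n\in\sM(w_n)$ lie in the closed affine hull of $\mathcal V$ in $X$.
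\end{itemize}
\end{itemize}

\begin{remark}\label{rem:span}
Under H($\sM$), condition (ii) holds in each of the following cases.
\begin{itemize}
\item Whenever $w_n\wto w$ in $X$, the cluster points in (ii) lie in $\sM(w)$, and $\mathcal V$ contains a dense subset of $\sM(w)$. This is so if (b) holds for all weakly convergent sequences in $\sK$. The sets need have no common point.
\item The affine hull of $\cW\cap\bigcap_w\sM(w)$ is dense in $X$. This includes the situation of \cite{GKN1}.
\end{itemize}
\end{remark}

\begin{theorem}\label{AL}
Assume H($\sM$) and H($\sM$)$_s$. Then each $\cW_r$ is compact in $L^s(0,T;H)$ for $1\le s<p$. If all $\sM(w)$ are compatible, then $\cW_r$ is bounded in $L^\infty(0,T;H)$ and compact in $L^s(0,T;H)$ for every finite $s$.
\end{theorem}

The idea of extracting a bound on the variation in time from the weak inequality is taken from \cite{GKN1}. Here it controls only the directions in which the constraint allows variations. The orthogonal directions are controlled by the constraint itself.

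\begin{proof}
Let $x_n\in\cR_r$, with associated points $w_n$, and put $z_n=z_{w_n}$. Pass to a subsequence as in H($\sM$)$_s$(ii). The property stated there persists for further subsequences, so we may assume that $x_n\wto x$ in $X$ and $z_n\wto z$ in $\cW$. Put $u_n=x_n-z_n$, $u=x-z$, $p'=p/(p-1)$, and
\[
\mathcal N=\{v\in L^{p'}(0,T;H)\mid(u_n-u,v)\to0\text{ in }L^1(0,T)\}.
\]
This is a closed subspace, stable under multiplication by $L^\infty(0,T)$.

\smallskip\noindent
{\bf Step 1.} {\it $v=y-z$ belongs to $\mathcal N$ for every $y\in\mathcal V$.}

Let $y_n\in\sM(w_n)\cap\cW$ with $y_n\wto y$ in $\cW$, and put $v_n=y_n-z_n$. The functions $m_n=(u_n,v_n)$ are bounded in $L^p(0,T)$. For $\phi\in C_c^1(0,T)$ with $0\le\phi\le1$, test \eqref{Rr} with $z_n+\phi v_n$. Since $\la(\phi v_n)',\phi v_n\ra=0$, we obtain
\[
\int_0^T\phi'm_n\,dt\le r\|u_n-\phi v_n\|-\la z_n',u_n-\phi v_n\ra-\la v_n',\phi u_n\ra\le c,
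\]
with $c$ independent of $n$ and $\phi$.

Let $I$ be an open interval with $\overline I\subset(0,T)$, and fix $\chi\in C_c^1(0,T)$ with $0\le\chi\le1$ and $\chi=1$ on $I$. Taking $\phi=(\chi+\psi)/2$, with $\psi\in C_c^1(I)$ and $|\psi|\le1$, shows that $\{m_n\}$ is bounded in $BV(I)$. Being also bounded in $L^p(0,T)$, it is relatively compact in $L^1(0,T)$. Now $v_n\to v$ in $L^{p'}(0,T;H)$, so $m_n-(u_n,v)\to0$ in $L^1(0,T)$. Finally $(u_n,v)\wto(u,v)$ in $L^p(0,T)$, which identifies the limit. Thus $v\in\mathcal N$.

\smallskip\noindent
{\bf Step 2.} {\it Every constant $e\in H$ belongs to $\mathcal N$.}

Let $\{y^j\}$ be dense in $\mathcal V$ for the norm of $X$, and put $v^j=y^j-z$. Let $e_k(t)$ be the orthogonal projection of $e$ onto the span of $v^1(t),\dots,v^k(t)$. By the Gram--Schmidt procedure, $e_k=\sum_{j\le k}c_jv^j$ with measurable coefficients $c_j$. Multiply by the indicator of $\{\max_j|c_j|\le N\}$ and let $N\to\infty$. Step 1 and dominated convergence show that $e_k\in\mathcal N$. The pointwise limit $e_\infty$ of $e_k$ therefore lies in $\mathcal N$ too.

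Put $e^\perp=e-e_\infty$. The set of $y\in X$ with $(y-z,e^\perp)=0$ a.e.\ is closed and affine, and it contains all $y^j$. By H($\sM$)$_s$(ii), it contains every weak cluster point of a bounded sequence of points of $\sM(w_n)$. In particular $(u,e^\perp)=0$ a.e. Let $\phi_n^\pm$ be the indicator of $\{\pm(u_n,e^\perp)>0\}$. Then $z_n+\phi_n^\pm u_n\in\sM(w_n)$, and therefore
\[
\int_0^T|(u_n,e^\perp)|\,dt=\int_0^T(\phi_n^+u_n,e^\perp)\,dt-\int_0^T(\phi_n^-u_n,e^\perp)\,dt\to0 .
\]
So $e^\perp\in\mathcal N$, and hence $e\in\mathcal N$.

\smallskip\noindent
{\bf Step 3.} {\it $\cW_r$ is compact in $L^s(0,T;H)$ for $s<p$.}

Let $\{e^i\}$ be an orthonormal basis of $H$. Since $V\subset H$ is compact, for each $\varepsilon>0$ there is $N$ such that $|v|_H\le\varepsilon\|v\|_V+\sum_{i\le N}|(v,e^i)|$ for all $v\in V$. By Step 2, $u_n\to u$ in $L^1(0,T;H)$, and so $x_n\to x$ in that space. Thus $\cR_r$ is relatively compact in $L^1(0,T;H)$. By Mazur's theorem the same is true of $\cW_r$, which is closed there because it is weakly compact in $X$. Interpolation with the bound in $X$ gives the claim.

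\smallskip\noindent
{\bf Step 4.} {\it For compatible sets, $\cW_r$ is bounded in $L^\infty(0,T;H)$.}

Let $x\in\cR_r$, with associated set $C=\sM(w)$ and $z=z_w$. Lemma \ref{L1}(iv) with $\psi=r\|\cdot-x\|$ provides $g\in\cT_Cx$ with $\|g\|\le r$. Let $\delta$ be the distance to $C$ in the usual norm of $L^p(0,T;V)$, and solve
\[
\sL x_k+\nu_k+\cJ(x_k-x)=g,\qquad\nu_k\in k\,\partial\delta(x_k).
\]
For $y\in C\cap\cW$ this gives
\[
\la\sL y-g+\cJ(x_k-x),x_k-y\ra+k\delta(x_k)\le0 .
\]
With $y=z$ we see that $\|x_k\|$ is bounded in terms of $r$ and $\rho$, and that $\delta(x_k)\to0$. Along a subsequence, $x_k\wto\bar x\in C$, $\cJ(x_k-x)\wto f$ and $\|x_k-x\|^2\to\sigma$. Pass to the limit and add $\la\sL y-g,x-y\ra\le0$. With $m=(x+\bar x)/2$, the result is
\[
2\la\sL y-g,m-y\ra+\sigma+\la f,x-y\ra\le0 .
\]
Letting $y\to m$ as in \eqref{regul} gives $\sigma\le\frac12\la f,\bar x-x\ra\le\sigma/2$. Hence $x_k\to x$ in $X$.

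Put $v=x_k-z$, and let $\phi$ be the indicator of $(t_1,t_2)$. By H($\sM$)$_s$(i) we have $\delta(x_k-\phi v)\le\delta(x_k)$, so $\la\nu_k,\phi v\ra\ge0$. Testing the equation with $\phi v$ yields
\[
|v(t_2)|_H^2\le|v(t_1)|_H^2+c\qquad(0\le t_1\le t_2\le T),
\]
with $c$ independent of $k$ and $x$. The bound in $X$ controls $|v(t_1)|_H$ for some $t_1$. This controls $|v(T)|_H$, then $|v(0)|_H\le|v(T)|_H$, and then $|v(t)|_H$ for all $t$. The estimate passes to $x$ and to $\cW_r$. Interpolation completes the proof.
\end{proof}

We can now state the existence theorem in terms of the usual convergence
\begin{equation}\label{conv}
x_n\wto x\ \text{ in }X\quad\text{and}\quad x_n\to x\ \text{ in }L^1(0,T;H).
\end{equation}
The hypothesis on the operators becomes the following.

\begin{itemize}
\item[H($1$):] $Y=L^q(0,T;Y_0)$ with $1<q<p$ and $Y_0$ separable and reflexive, and $(\gamma x)(t)=\gamma_0x(t)$ with $\gamma_0\colon V\to Y_0$ linear and compact. Hypothesis H($\sG$) holds, and H($\sF$), H($\Psi$) hold with \eqref{conv} in place of $\Mto$.
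\end{itemize}

\begin{theorem}\label{parabolic}
Assume H($\sM$), H($\sM$)$_s$, H($0$), H($1$), and H($\sM$)$_c$ with \eqref{conv} in place of $\Mto$. Then the conclusions of Theorem \ref{main} hold. If all $\sM(w)$ are compatible, one may also take $q=p$, and the solution set is compact in $L^s(0,T;H)$ for every finite $s$.
\end{theorem}

\begin{proof}
By Theorem \ref{AL}, $x_n\Mto x$ implies \eqref{conv} and $x_n\to x$ in $L^q(0,T;H)$. Ehrling's inequality $\|\gamma_0v\|\le\varepsilon\|v\|_V+c_\varepsilon|v|_H$ then gives H($\gamma$). The assertions follow from Theorems \ref{main} and \ref{AL}.
\end{proof}

In the next corollary, nothing is assumed about the dependence of the sets on $t$ except the existence of the selections $z_w$.

\begin{corollary}\label{rough}
Let $K(t,w)\subset V$ be closed and convex for $t\in(0,T)$ and $w\in X$, with $z_w(t)\in K(t,w)$ a.e.\ and $\|z_w\|_\cW\le\rho$. Suppose that, whenever $w_n\wto w$ in $X$, there are $\theta_n,a_n,b_n$ as in {\rm(b)} such that, for a.e.\ $t$,
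\[
\theta_nK(t,w)+(1-\theta_n)a_n(t)\subset K(t,w_n),\qquad\theta_nK(t,w_n)+(1-\theta_n)b_n(t)\subset K(t,w).
\]
Assume H($1$), and assume \eqref{coercive} for all $x$ of large norm with $x(t)\in K(t,x)$ a.e.\ and all $\xi\in\sG(\gamma x)$.

Then there are $x\in X$ and $\xi\in\sG(\gamma x)$ such that $x(t)\in K(t,x)$ a.e.\ and the inequality in \eqref{weakineq} holds for every $y\in\cW$ with $y(t)\in K(t,x)$ a.e.
\end{corollary}

\begin{proof}
Take $\sK=X$, and let $\sM(w)$ be the closure in $X$ of $\{y\in\cW\mid y(t)\in K(t,w)\text{ a.e.}\}$. Its elements satisfy the constraint a.e., and H($\sM$) holds. Alternative (b) holds for all weakly convergent sequences, so H($\sM$)$_s$(ii) follows from Remark \ref{rem:span}. Condition H($\sM$)$_s$(i) is clear for $y_1,y_2\in\cW$ and $\phi\in C_c^1(0,T)$, and follows in general by approximation. Apply Theorem \ref{parabolic}.
\end{proof}

We illustrate both alternatives on a quasilinear system. Let $\Omega\subset\mathbb R^N$ be bounded and open, $Q=\Omega\times(0,T)$, $p\ge2$, $1<q<p$, $\kappa=0$ and $\Psi=0$. Take $V=W_0^{1,p}(\Omega;\mathbb R^m)$, $H=L^2(\Omega;\mathbb R^m)$ and $Y=L^q(Q;\mathbb R^m)$, and let $\gamma$ be the embedding. Let $\sG$ satisfy H($\sG$), with $\|\xi\|\le c_1(1+\|y\|^{q-1})$ for $\xi\in\sG(y)$. Put $\sF(u)=F(u;u)$, where
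\[
\la F(u;v),y\ra=\int_Q\mathbf a(\cdot,u,\nabla v):\nabla y .
\]
Here $\mathbf a$ is a Carath\'eodory function, monotone in its last variable, and for some $c_2>0$
\[
|\mathbf a(\cdot,s,\zeta)|\le c_1(1+|\zeta|^{p-1}),\qquad\mathbf a(\cdot,s,\zeta):\zeta\ge c_2|\zeta|^p-c_1 .
\]

\begin{corollary}\label{PDE}
In this setting, Problem \ref{weak} has a solution for every $\sE\in X^*$ and each of the following constraints.
\begin{itemize}
\item[(i)] $\sM(w)=\{y\in X\mid|\nabla y|\le g_0\,\Theta(w)\text{ a.e.}\}$. Here $g_0\colon Q\to[0,\infty]$ is measurable, $\Theta\colon X\to L^\infty(Q)$ is sequentially weakly-strongly continuous, and $\operatorname{ess\,inf}\Theta(w)>0$ for each $w$.
\item[(ii)] $\sM(w)=\{y\in X\mid|y|\le\Theta(w)\text{ a.e.}\}$. Here $\Theta\colon X\to C(\overline Q)$ is sequentially weakly-strongly continuous and $\Theta\ge0$. The zero set of $\Theta(w)$ may depend on $w$.
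\end{itemize}
In case {\rm(ii)} the solution set is weakly compact in $X$ and compact in $L^s(0,T;H)$ for every finite $s$.
\end{corollary}

\begin{proof}
Take $z_w=0$. Then \eqref{coercive} holds for large $R$, because $q<p$.

To check H($\sF$), let $u_n$ converge to $u$ as in \eqref{conv}, with $\limsup\la\sF(u_n),u_n-u\ra\le0$. For each $v\in X$, dominated convergence gives $F(u_n;v)\to F(u;v)$ in $X^*$. Also $\la\sF(u_n)-F(u_n;v),u_n-v\ra\ge0$. Taking $v=u$ shows that $\la\sF(u_n),u_n-u\ra\to0$. Any weak cluster point $f$ of $\sF(u_n)$ then satisfies $\la f-F(u;v),u-v\ra\ge0$ for all $v$, and Minty's argument gives $f=\sF(u)$. So H($1$) holds.

(i) If $w_n\wto w$, then $\Theta(w_n)/\Theta(w)\to1$ in $L^\infty(Q)$. Corollary \ref{rough} applies with $a_n=b_n=0$.

(ii) Let $w_n\wto w$ in $X$ and $g=\Theta(w)$. Weak cluster points of bounded sequences in $\sM(w_n)$ lie in $\sM(w)$. Fix $u\in\sM(w)$ and $\varepsilon>0$, and put
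\[
u_h(t)=\frac1h\int_0^te^{-(t-\tau)/h}u(\tau)\,d\tau .
\]
Then $u_h-u=-hu_h'$, $u_h(0)=0$, and $u_h\to u$ in $X$ as $h\downarrow0$. Since $g$ is nonnegative and uniformly continuous, we can choose $h\le\varepsilon$ with $|u_h|\le g+\varepsilon$.

Let $\Pi$ be the projection of $\mathbb R^m$ onto the closed ball of radius $2\varepsilon$ about $0$, and set $y=u_h-\Pi(u_h)$. Then $y\in\cW$, $y'\in L^p(Q;\mathbb R^m)$ and $|y|\le(g-\varepsilon)^+$. Hence $y$ lies in $\sM(w)$, and in $\sM(w_n)$ for all large $n$.

The map $I-\Pi$ is monotone, so $y'\cdot u_h'\ge0$ a.e. Where $y\ne0$ we have $\Pi(u_h)=2\varepsilon y/|y|$, and $y'=0$ a.e.\ on $\{y=0\}$. Therefore
\[
\la\sL y,y-u\ra=-\int_Qy'\cdot\Pi(u_h)-h\int_Qy'\cdot u_h'\le-2\varepsilon\int_\Omega|y(T)|\le0 .
\]
Finally, with $\mu=\min\{1,2\varepsilon/|u_h|\}$,
\[
|\nabla\Pi(u_h)|\le\mu|\nabla u_h|\le|\nabla(u_h-u)|+\mu|\nabla u| .
\]
As $\varepsilon\to0$, the factor $\mu$ tends to zero in measure on $\{u\ne0\}$, while $\nabla u=0$ a.e.\ on $\{u=0\}$. So $y\to u$ in $X$.

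This proves H($\sM$), alternative (a) and compatibility. Hypothesis H($\sM$)$_s$(i) is evident, and H($\sM$)$_s$(ii) follows from Remark \ref{rem:span}. Theorem \ref{parabolic} applies.
\end{proof}

\begin{remark}\label{rem:sharp}
Once \eqref{interior} is dropped, H($\sM$)$_c$ cannot be replaced by the Mosco conditions (M1) and (M2). Take $V=H=\mathbb R$, $p=T=2$, $\kappa=0$, $\sF(x)=x$, $\sE=0$, $\sG=\{0\}$, $\Psi=0$ and $\sK=\{w\in X\mid w\ge0\}$. Put
\[
\tau(w)=\Big(e^{-1}-\int_1^2w\,dt\Big)^+,\qquad\sM(w)=\{y\in\sK\mid y\ge1\text{ a.e.\ on }(1,1+\tau(w))\}.
\]
All these sets contain the function $t\mapsto t$, and they satisfy H($\sM$) and H($\sM$)$_s$. They converge in the sense of Mosco in $X$ when $w_n\wto w$, because the obstacles converge in $L^2(0,2)$.

Suppose that $x$ solves Problem \ref{weak}. If $\tau(x)=0$, the test function $y=0$ gives $x=0$, so $\tau(x)=e^{-1}$, a contradiction. If $\tau(x)>0$, take $y=t+k\phi$ with $0\le\phi\in C_c^1(0,2)$, and let $k\to\infty$. This gives $x'+x\ge0$ in distributions, so $e^tx$ is nondecreasing. Then $x\ge e^{-1}$ a.e.\ on $(1,2)$ and $\tau(x)=0$, again a contradiction.
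\end{remark}

\section{Conclusions}\label{S4}

We have obtained weak solutions of evolution multivalued quasi-variational inequalities whose constraint sets need not have interior points. The result assumes an a priori bound, points of uniformly bounded graph norm in the sets, and continuity and compactness along the convergence $\Mto$. The proof combines a stable maximal monotone realization of the constrained linear operator with a fixed point argument for moving test points. For the time derivative, Theorem \ref{AL} supplies the required compactness under H($\sM$)$_s$.

Remark \ref{rem:sharp} shows that Mosco continuity in $X$ alone does not suffice. We do not know whether compatibility can be removed from alternative (a) when all test functions can be approximated in the graph norm. Under alternative (b) without compatibility we prove existence, but we do not claim compactness of the whole solution set.

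\end{document}
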